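# One Reduction for Six Fairness Notions: A Short Hardness Proof for Fair Division with Social Impact

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fair division with social impact, each agent has an additive valuation and an additive social impact function over indivisible goods. Deligkas, Eiben, Goldsmith, Knop, and Schierreich proved, for six relaxations of envy-freeness, that it is NP-complete to decide whether some allocation of maximum social impact is fair, even when both functions are binary. We give a simpler proof of this theorem. It is one direct reduction from 3-Coloring, and the same instance and argument serve all six notions. The reduction also shows that, for every fixed $k$, it is NP-hard to distinguish binary instances in which maximum impact is compatible with envy-freeness from those in which it forces envy larger than $k$. We add short proofs of the known polynomial-time algorithms for socially aware agents. Finally, we extend the reduction to two limited forms of awareness, with binary valuations and two-valued impacts. All our hardness results use an unbounded number of agents.

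## 1 Introduction

A town council has received a donation of tools and must share them among local volunteer groups. Every group has its own idea of what each tool is worth. The council, meanwhile, knows how much good each group would do with it. It wants every tool to end up where it helps the town most, and it wants no group to feel badly treated.

These wishes can conflict. Suppose that there are three chainsaws and only one group is trained to use them. That group must get all three, and a second group that also wants them stays envious even after one is removed or handed over. In larger instances, several groups may be equally suitable for a tool. The council must then find out whether some way of breaking these ties is fair.

Flammini et al. (2025) introduced a model for such situations, and Deligkas et al. (2025) mapped its complexity. The main hardness theorem of the latter paper (their Theorem 1) says that the council's problem is NP-complete for each of six fairness notions, even when all values and impacts are 0 or 1. Our goal is to prove this theorem as simply as possible.

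### 1.1 Our Contribution

The original proof has two layers. It takes as given that deciding the existence of an envy-free allocation is NP-hard for binary valuations, which needs a reduction of its own (Aziz et al. 2015; Hosseini et al. 2020). It then adds special items that use up exactly the envy that the fairness notion tolerates. Since this tolerance depends on the notion, there are two constructions, and the notions are checked in separate cases.

We remove both the intermediate problem and the case distinction. From a graph we build a single binary instance whose *social impact maximizing* (SIM) allocations are exactly the assignments of three colors to the vertices of seven copies of the graph. If the graph is 3-colorable, one of these allocations has no envy. If it is not, the pigeonhole principle finds envy three in every one of them. All six notions accept the first outcome and reject the second, which proves the full theorem (Theorem 1). The only outside fact we use is the NP-hardness of 3-Coloring. More copies give any constant gap (Corollary 1).

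The remaining sections are not needed for this proof. For socially aware agents, we give compact, self-contained proofs of the two existence theorems of Deligkas et al. (Theorems 2 and 3); the algorithms are minor variants of theirs. We then show that our reduction survives approximate and weak awareness, with binary valuations and impacts that take two values (Theorem 4).

### 1.2 Related Work

Encoding a coloring by *color agents* who collect vertices and *edge agents* who value two endpoints is a known idea. Hosseini et al. (2020) use it for envy-freeness, with an extra good for each edge agent. Prakash HV et al. (2024) use it for envy-freeness up to one item (EF1) with pre-assigned goods, and Yuen et al. (2024) for EF1 with prescribed bundle sizes. These are the reductions closest to ours. Using social impact to force an item into a chosen bundle comes from Deligkas et al. (2025).

With empty-handed edge agents, this gadget already gives hardness for EF1 in the present model. However, it does not give the whole theorem. Every coloring, proper or not, is fair up to one transfer, while a proper coloring usually violates strong EF1. Our addition is to replace edges by triples of edges in several copies of the graph, which puts all six notions inside one gap.

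Gap amplification itself is not new. Merging constraints to create slack is a standard device for promise versions of satisfiability; see Austrin et al. (2017) for that setting. Filos-Ratsikas et al. (2026) use disjoint copies in a hardness proof for fair orientations. For division among groups, Manurangsi and Suksompong (2022) derive much larger gaps from the hardness of discrepancy minimization. We use none of these results.

## 2 Preliminaries

There is a set $N$ of $n$ agents and a non-empty set $M$ of $m$ items. Agent $i$ has an additive *valuation* $v_i\colon 2^M\to\mathbb N_0$, an additive *social impact function* $s_i\colon 2^M\to\mathbb N_0$, and a positive rational *weight* $w_i$. A function is *binary* if it assigns 0 or 1 to each item. An *allocation* $\mathcal A=(A_i)_{i\in N}$ partitions $M$ into possibly empty bundles. The *envy* of $i$ towards $j$ is $v_i(A_j)-v_i(A_i)$.

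### 2.1 Solution Concepts

**Definition 1.** An allocation is *SIM* if it maximizes $\sum_{i\in N}s_i(A_i)$ among all allocations.

Let $M_i$ be the set of items $g$ with $s_i(g)=\max_{j\in N}s_j(g)$. By additivity,
$$\mathcal A\text{ is SIM}\iff A_i\subseteq M_i\text{ for every }i\in N. \tag{1}$$

**Definition 2.** An allocation satisfies one of the following notions if its condition holds for all pairs of agents $i,j$.

- **EF** (envy-freeness): $v_i(A_i)\ge v_i(A_j)$.
- **EF1**: $v_i(A_i)\ge v_i(A_j\setminus\{g\})$ for some $g\in M$.
- **wEF1** (weighted): $v_i(A_i)/w_i\ge v_i(A_j\setminus\{g\})/w_j$ for some $g\in M$.
- **sEF1** and **swEF1** (strong): as EF1 and wEF1, respectively, but $g$ may depend only on $j$.
- **EFL** (less preferred item): $i$ values at most one item of $A_j$ positively, or some $g\in A_j$ satisfies $v_i(A_i)\ge v_i(A_j\setminus\{g\})$ and $v_i(A_i)\ge v_i(g)$.
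- **tEF1** (transfer): $v_i(A_i)\ge v_i(A_j)$, or $v_i(A_i\cup\{g\})\ge v_i(A_j\setminus\{g\})$ for some $g\in A_j$.

The printed definition of tEF1 in Deligkas et al. has $v_j$ on the right-hand side of the last inequality. Their proofs use $v_i$, and so do we. Write
$$\mathfrak F=\{\text{tEF1},\text{EF1},\text{sEF1},\text{wEF1},\text{swEF1},\text{EFL}\}.$$
The next observation is all that our reduction needs to know about these notions.

**Observation 1.** *Let the valuations be binary, let all weights be 1, and let $\mathcal F\in\mathfrak F$. Every EF allocation is $\mathcal F$-fair, and in an $\mathcal F$-fair allocation no envy exceeds 2.*

*Proof.* In an EF allocation, $i$ values her own bundle at least as much as every subset of $A_j$, so all the conditions hold. For the second claim, removing an item reduces envy by at most 1, and transferring an item reduces it by at most 2. The first alternative of EFL gives $v_i(A_j)\le1$. ∎

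## 3 Socially Unaware Agents

We now prove the main theorem. In the reduction, three agents collect the vertices and thereby color them. Every other agent holds a fixed bundle of value three and watches three disjoint edges. A proper coloring never puts more than three of their six endpoints into one bundle. Without a proper coloring, some watcher finds all six together.

**Theorem 1** (Deligkas et al. 2025, Theorem 1). *For every $\mathcal F\in\mathfrak F$, deciding whether an instance has a SIM and $\mathcal F$-fair allocation is NP-complete, even when all valuations and all social impact functions are binary.*

*Proof.* The problem is in NP, since (1) and the conditions of Definition 2 can be checked in polynomial time. We reduce from 3-Coloring, which asks whether the vertices of a graph $G$ can be colored with three colors so that no edge is monochromatic. This problem is NP-complete (Garey et al. 1976).

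Let $H$ be the disjoint union of seven copies of $G$. We create three *color agents*, and one *watcher* $T$ for every set $T$ of three pairwise disjoint edges of $H$. The items are the vertices of $H$, together with three *private items* for each watcher. All weights are 1. The following table lists the items to which each agent assigns 1; all other values and impacts are 0.

| Agent | Social impact 1 | Value 1 |
|---|---|---|
| color agent | all vertices of $H$ | nothing |
| watcher $T$ | her three private items | her three private items and the six endpoints of $T$ |

There are at most $(7|E(G)|)^3$ watchers, so the construction takes polynomial time.

By (1), an allocation is SIM exactly when every private item goes to its watcher and every vertex goes to a color agent. Hence the SIM allocations correspond to the colorings of $H$ with three colors, proper or not. In each of them, the color agents envy nobody. A watcher values her own bundle at 3, and the bundle of any other watcher at 0. She values the bundle of color agent $c$ at the number of her six endpoints that have color $c$.

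Suppose first that $G$ is 3-colorable, and color all seven copies properly. Each color appears at most once on each edge, so it appears on at most three endpoints of any watcher. The corresponding SIM allocation is therefore EF, and it is $\mathcal F$-fair by Observation 1.

Now suppose that $G$ is not 3-colorable, and take any SIM allocation. Each of the seven copies contains a monochromatic edge; choose one per copy. Since $7>3\cdot2$, three of the chosen edges have the same color $c$. They lie in different copies, so they form a watcher. She values the bundle of $c$ at 6 and her own at 3. By Observation 1, the allocation is not $\mathcal F$-fair. ∎

The same instance shows hardness for EF, and for every other notion with the two properties in Observation 1. Changing the constants widens the gap.

**Corollary 1.** *Fix an integer $k\ge0$. For binary valuations and binary social impacts, it is NP-hard to distinguish instances that have a SIM and EF allocation from instances in which every SIM allocation has envy larger than $k$.*

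*Proof.* Use $3k+1$ copies of $G$. Create a watcher for every set of $k+1$ pairwise disjoint edges, with $k+1$ private items. For fixed $k$, the instance has polynomial size. Under a proper coloring, a watcher values her own bundle at $k+1$ and no bundle higher. If $G$ is not 3-colorable, every coloring has monochromatic edges of one color in $k+1$ different copies. Their watcher values that color's bundle at $2(k+1)$. ∎

## 4 Socially Aware Agents

The watchers above object to bundles with which they would create no impact. A socially aware agent raises no such objection (Flammini et al. 2025; Deligkas et al. 2025).

**Definition 3.** An allocation is *SA-$\mathcal F$* if the condition of $\mathcal F$ holds for all pairs $i,j$ except possibly those with $s_i(A_j)<s_j(A_j)$.

In a SIM allocation, $s_i(g)\le s_j(g)$ for every $g\in A_j$. Hence we need to check only the pairs with $A_j\subseteq M_i$.

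The first algorithm is the weighted picking sequence of Chakraborty, Igarashi, et al. (2021), restricted to the sets $M_i$ as in Deligkas et al. We analyze it directly by counting the items above a threshold. This follows the reduction of picking sequences to binary valuations by Chakraborty, Schmidt-Kraepelin, and Suksompong (2021).

**Theorem 2** (Deligkas et al. 2025, Theorem 5). *Every instance has a SIM and SA-swEF1 allocation, and one can be computed in polynomial time.*

*Proof.* Call $i$ *active* while $M_i$ contains an unallocated item. In each step, an active agent $i$ with the smallest ratio $|A_i|/w_i$ takes her most valuable unallocated item of $M_i$. After $m$ steps, we have a SIM allocation.

Let $\emptyset\ne A_j\subseteq M_i$, and let $f$ be the first item taken by $j$. Fix an integer $\theta\ge1$, and call an item $g$ *large* if $v_i(g)\ge\theta$. Let $a_\theta$ and $b_\theta$ count the large items in $A_i$ and in $A_j\setminus\{f\}$, respectively. We claim that $a_\theta/w_i\ge b_\theta/w_j$.

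Assume $b_\theta\ge1$, and consider the moment just before $j$ takes her last large item $g$. She holds at least $b_\theta$ items, counting $f$. Since $g\in M_i$, agent $i$ is active, so she holds at least $b_\theta w_i/w_j$ items. All of these are large, because she chose them while $g$ was available. This proves the claim.

Summing over all $\theta\ge1$ gives $v_i(A_i)/w_i\ge v_i(A_j\setminus\{f\})/w_j$, and $f$ does not depend on $i$. ∎

This also covers SA-wEF1 and, by taking equal weights, SA-sEF1, SA-EF1, and SA-tEF1. For the remaining notion, we use the envy-cycle elimination of Lipton et al. (2004), adapted to EFL by Barman et al. (2018) and to awareness by Flammini et al. (2025). Starting with one round of picks, as in Amanatidis et al. (2020), lets us argue about the final bundles directly.

**Theorem 3** (Deligkas et al. 2025, Theorem 6). *Every instance has a SIM and SA-EFL allocation, and one can be computed in polynomial time.*

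*Proof.* In the first phase, each agent $i$ in turn takes her most valuable unallocated item of $M_i$, if there is one.

In the second phase, we process the remaining items one by one. For an item $g$, consider the digraph on $\{i : g\in M_i\}$ with an arc $i\to j$ whenever $A_j\subseteq M_i$ and $v_i(A_j)>v_i(A_i)$. While it has a cycle, let every agent on the cycle take the bundle of her successor, and update the arcs. Then give $g$ to an agent of this digraph with no incoming arc.

Throughout, $A_i\subseteq M_i$, and no agent's value for her own bundle decreases. While one item is processed, the same $n$ bundles circulate, so each agent improves fewer than $n$ times. Thus the algorithm runs in polynomial time and returns a SIM allocation.

Let $A_j\subseteq M_i$ at the end. If $|A_j|\le1$, the first alternative of EFL holds. Otherwise, the last item $g$ added to this bundle was added in the second phase. At that time, $i$ was in the digraph and had no arc to the holder of $A_j\setminus\{g\}$, so $v_i(A_i)\ge v_i(A_j\setminus\{g\})$. Moreover, $g$ was available to $i$ in the first phase, so $v_i(A_i)\ge v_i(g)$. ∎

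## 5 Limited Social Awareness

Deligkas et al. also study two weaker forms of awareness.

**Definition 4.** An allocation is *$\alpha$-SA-$\mathcal F$* if the condition of $\mathcal F$ holds for all pairs $i,j$ except possibly those with $s_i(A_j)<\alpha\, s_j(A_j)$. It is *WSA-$\mathcal F$* if the condition holds for all pairs except possibly those with $v_i(A_j)\,s_i(A_j)\le v_i(A_i)\,s_j(A_j)$.

Both exceptions depend on ratios of impacts, while SIM depends only on differences. A uniform shift of the impacts therefore carries our reduction over.

**Theorem 4.** *Fix $\mathcal F\in\mathfrak F$ and a rational $\alpha\in[0,1)$, and let $K=\max\{2,\lceil\alpha/(1-\alpha)\rceil\}$. It is NP-complete to decide whether a SIM and $\alpha$-SA-$\mathcal F$ allocation exists, and likewise for WSA-$\mathcal F$. This holds even when the valuations are binary and every item impact is $K$ or $K+1$.*

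*Proof.* Membership in NP follows as before. In the instance from Theorem 1, add $K$ to every $s_i(g)$. The SIM allocations do not change, so one of them is EF if $G$ is 3-colorable.

Otherwise, every SIM allocation has a watcher $T$ and a color agent $c$ with $v_T(A_T)=3$ and $v_T(A_c)=6$. This pair violates the condition of $\mathcal F$, and $s_T(A_c)/s_c(A_c)=K/(K+1)$. By the choice of $K$, this ratio is at least $\alpha$ and larger than $3/6$. So neither exception applies. ∎

Theorem 4 does not replace Theorems 11 and 12 of Deligkas et al., which need only two agents but use large values.

## 6 Discussion

The six notions are hard for one common reason: it is already hard to tell whether maximum social impact permits no envy or forces envy three. We close with two directions.

**Larger Gaps.** The instance in Corollary 1 grows exponentially with $k$, and its envious watcher values the other bundle at exactly twice her own. Is there an equally elementary reduction in which the additive gap grows polynomially with the instance, or in which the ratio is an arbitrarily large constant?

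**Few Agent Types.** Unless P = NP, the number of agents in Theorem 1 cannot be constant, by the pseudo-polynomial algorithm of Deligkas et al. (2025, Theorem 4). Our reduction also uses many different valuations. It would be interesting to know how few suffice for hardness.
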